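\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm}
\usepackage{appendix}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exm}[theorem]{Example}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\bm{1}}

\title{\bf Graph Splitting: A Short Proof of the Recovery Guarantee of rLogSpecT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{LogSpecT} is a convex model for learning a graph from the covariance matrix of stationary signals, and \textit{rLogSpecT} is its finite-sample counterpart. Liu, Zhu, and So \cite{LZS23} bounded the discrepancy between the two models by combining quantitative epi-convergence with Hoffman's error bound. We give a one-page proof of their theorem that needs neither tool. It splits a learned graph into a part that commutes with the true covariance matrix and a small remainder, and then replaces the remainder so that no node degree decreases. One conclusion of the theorem was printed without a constant that appears in its original proof. We restore the constant and show by example that it is necessary. As a supplement, the same splitting yields a sharp linear bound on the distance to the exact optimal solution set.
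\end{abstract}

\section{Introduction}
The covariance matrix of a stationary graph signal commutes with the adjacency matrix of the graph. One may therefore learn an unknown graph by searching for a sparse adjacency matrix with this property \cite{SMMR17}. The model LogSpecT of Liu, Zhu, and So \cite{LZS23} does so with a log barrier on the node degrees, which rules out isolated nodes. When only samples are available, their model rLogSpecT asks for approximate commutation with the sample covariance matrix.

The main theorem of \cite{LZS23} compares the optimal values, solutions, and degree vectors of the two models. Its proof bounds the solutions through the Karush-Kuhn-Tucker (KKT) conditions, verifies the Kenmochi condition using Hoffman's error bound and a local Lipschitz estimate for the barrier, and then invokes a stability theorem for the truncated Hausdorff distance between epigraphs. The degree vectors are handled through an auxiliary optimization problem. Since the models themselves are simple, we ask:
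\begin{center}
\textit{Can the recovery guarantee be proved directly, without any perturbation theory?}
\end{center}
We show that it can. Apart from scaling, it is enough to test each model at one well-chosen feasible point.

\subsection{Contributions}
Firstly, we prove all three conclusions of \cite[Theorem 4.1]{LZS23} from scratch, under an assumption implied by the original one (Theorem \ref{thm-main}). The proof has a single lemma, which follows from compactness. The barrier is controlled by its monotonicity, so we need neither a Lipschitz estimate nor a lower bound on the learned degrees. The whole argument is in Appendix \ref{app-main}.

Secondly, we correct a slip in the statement. Its second conclusion omits a constant that the original proof produces, and it is false without that constant (Example \ref{exm-path}).

Finally, we use the same lemma to obtain a linear rate for the distance to the exact optimal solution set (Theorem \ref{thm-sharp}). For this distance, \cite[Corollary 4.4]{LZS23} gives convergence without a rate. This supplement plays no role in the proof of Theorem \ref{thm-main}.

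\subsection{Related Work}
Learning graphs from spectral templates began with \cite{SMMR17}, and \cite{NWM22} gave finite-sample guarantees for $\ell_1$ models with a commutation constraint. The log barrier on degrees comes from \cite{Kal16}. The only earlier proof of the guarantee for rLogSpecT that we know is that of \cite{LZS23}, which rests on \cite[Theorem 6.56 and Proposition 6.58]{RW21}. The conference version also uses the truncated Hausdorff distance. We keep four ideas from \cite{LZS23}: bounding the total weight of optimal solutions, checking that the ideal solution is feasible for rLogSpecT, using a polyhedral error bound, and exploiting strong convexity in the degrees. Everything we need about them is proved here.

Our splitting lemma is a sign-preserving form of Hoffman's bound \cite{Hof52} for a cone, and we do not claim it as new. Such splittings are known in linear programming, where they are obtained from conformal decompositions \cite{Roc69}; see \cite[Section 6]{ENV21} and the inner and outer vectors of \cite{FKV22}. The constant in our proof has the same form as the Hoffman constant in \cite[Proposition 2]{PVZ21}. Repairing inequalities by mixing in a point that satisfies them strictly is a classical device \cite{Rob75}. The exchange argument for Theorem \ref{thm-sharp} follows the pattern of proximity proofs such as \cite{CGST86}. Our contribution is to combine these ideas so that the epigraphical analysis is no longer needed.

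\subsection{Notation}
We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_2$ for the operator, Frobenius, and Euclidean norms, and $\|\bm X\|_{1,1}\coloneqq\sum_{i,j}|X_{ij}|$. Note that $\|\bm X\|_F\le\|\bm X\|_{1,1}$. Inequalities, absolute values, logarithms, and the product $\circ$ act entrywise, and $\one$ is the all-one vector. For sets $\mathcal X,\mathcal Y$ of matrices, put $\mathcal X\one\coloneqq\{\bm X\one\mid\bm X\in\mathcal X\}$ and
\[
\dist(\mathcal X,\mathcal Y)\coloneqq\sup_{\bm X\in\mathcal X}\inf_{\bm Y\in\mathcal Y}\|\bm X-\bm Y\|_F .
\]
The same definition of distance applies to sets of vectors. Statements quoted from \cite{LZS23} refer to the arXiv version of May 2023.

\section{Preliminaries}\label{sec-pre}
The weighted undirected graphs on $m$ nodes without self-loops form the closed convex cone
\[
\cS\coloneqq\{\bm S\in\mathbb R^{m\times m}\mid \bm S=\bm S^\top,\ \bm S\ge\bm 0,\ S_{ii}=0\text{ for all }i\}.
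\]
The degree vector of $\bm S\in\cS$ is $\bm S\one$. By symmetry, no degree exceeds $\frac12\|\bm S\|_{1,1}$.

A stationary signal on a graph $\bm S$ is white noise passed through a polynomial filter $h(\bm S)$, so its covariance matrix $\bm C_\infty=h(\bm S)^2$ commutes with $\bm S$. Let $\bm C_n$ be an estimate of $\bm C_\infty$ from $n$ samples. All our results are deterministic. Define
\[
\cA_\infty(\bm X)\coloneqq\bm C_\infty\bm X-\bm X\bm C_\infty,\qquad
\cA_n(\bm X)\coloneqq\bm C_n\bm X-\bm X\bm C_n,
\]
and observe that
\begin{equation}\label{eq-comm}
\|\cA_n(\bm X)-\cA_\infty(\bm X)\|_F\le2\|\bm C_n-\bm C_\infty\|\,\|\bm X\|_F .
\end{equation}
For $\alpha>0$, let $f(\bm S)\coloneqq\|\bm S\|_{1,1}-\alpha\one^\top\log(\bm S\one)$, with value $+\infty$ if some degree is zero. Given a tolerance $\delta_n\ge0$, the two models are
\begin{align}
f^*&\coloneqq\min\{f(\bm S)\mid\bm S\in\cS,\ \cA_\infty(\bm S)=\bm 0\},\tag{LogSpecT}\\
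f_n^*&\coloneqq\min\{f(\bm S)\mid\bm S\in\cS,\ \|\cA_n(\bm S)\|_F\le\delta_n\}.\tag{rLogSpecT}
\end{align}
Let $\cS^{n,*}$ be the optimal solution set of rLogSpecT, and let
\[
\cS^*_\varepsilon\coloneqq\{\bm S\in\cS\mid\cA_\infty(\bm S)=\bm 0,\ f(\bm S)\le f^*+\varepsilon\}.
\]
As in \cite{LZS23}, we work with $f^*<\infty$, which holds when the true graph has no isolated node.

On $\cS$, the objective depends only on the degrees:
\[
f(\bm S)=\phi(\bm S\one),\qquad\text{where }\ \phi(\bm x)\coloneqq\sum_{i=1}^m(x_i-\alpha\log x_i).
\]
Each summand is bounded below and tends to $+\infty$ at both ends of $(0,\infty)$. Hence the sublevel sets of $\phi$, and those of $f$ in $\cS$, are compact. In particular, each model has an optimal solution as soon as it has a feasible point at which $f$ is finite.

\section{A Missing Constant and the Splitting Lemma}
We first settle what has to be proved. Throughout, we write
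\[
\varepsilon_n\coloneqq\delta_n+2\rho\|\bm C_n-\bm C_\infty\|.
\]
Theorem 4.1 of \cite{LZS23} takes $\rho=\max\{f^*,\alpha m,\alpha m(\log\alpha-1)\}$, assumes $\delta_n\ge2\rho\|\bm C_n-\bm C_\infty\|$, and asserts that, for some constants $c_1,\tilde c_1,\tilde c_2>0$,
\begin{align}
|f_n^*-f^*|&\le c_1\varepsilon_n,\label{eq-old1}\\
\dist(\cS^{n,*},\cS^*_{2\varepsilon_n})&\le\varepsilon_n,\label{eq-old2}\\
\dist(\cS^{n,*}\one,\cS^*_0\one)&\le\tilde c_1\varepsilon_n+\tilde c_2\sqrt{\varepsilon_n}.\label{eq-old3}
\end{align}
However, \cite[Appendix D.2]{LZS23} bounds the truncated Hausdorff distance by $c_1\varepsilon_n$ rather than $\varepsilon_n$. In place of \eqref{eq-old2}, that argument yields
\begin{equation}\label{eq-fixed}
\dist(\cS^{n,*},\cS^*_\eta)\le c_1\varepsilon_n\quad\text{for all }\eta>2c_1\varepsilon_n.
\end{equation}
A constant is to be expected here, since multiplying $\bm C_\infty$, $\bm C_n$, and $\delta_n$ by a common positive factor changes neither model but rescales $\varepsilon_n$. Three nodes suffice to refute \eqref{eq-old2}.

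\begin{exm}\label{exm-path}
Let $\bm P$ be the adjacency matrix of the path with edges $\{1,2\}$ and $\{2,3\}$. Take $\alpha=1$, $\bm C_n=\bm C_\infty=\bm I+\frac12\bm P$, and $0<\delta_n<\frac12$, so that $\varepsilon_n=\delta_n$. Every feasible point of LogSpecT has $S_{13}=0$, whereas the optimal solution of rLogSpecT has $S_{13}=\delta_n$ (see Appendix \ref{app-example}). Hence $\dist(\cS^{n,*},\cS^*_\eta)\ge\sqrt2\,\varepsilon_n$ for every $\eta\ge0$.
\end{exm}

Our goal is therefore to prove \eqref{eq-old1}, \eqref{eq-old3}, and \eqref{eq-fixed}. The only tool is the following lemma. It says that a graph that nearly satisfies a homogeneous linear equation satisfies it exactly once a little edge weight is removed.

\begin{lemma}[Graph Splitting]\label{lem-split}
For every matrix-valued linear map $\cL$ on $\mathbb R^{m\times m}$, there exists $\kappa>0$ such that each $\bm S\in\cS$ can be written as $\bm S=\bm Y+\bm Z$ with
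\[
\bm Y,\bm Z\in\cS,\qquad\cL(\bm Y)=\bm 0,\qquad\|\bm Z\|_{1,1}\le\kappa\|\cL(\bm S)\|_F .
\]
\end{lemma}

\section{Recovery Guarantee of rLogSpecT}
Fix an optimal solution $\bm S^*$ of LogSpecT and let $\beta>0$ be its smallest degree. Let $\kappa$ be the constant of Lemma \ref{lem-split} for $\cL=\cA_\infty$, and put
\[
c\coloneqq\kappa\left(1+\frac{\alpha m}{\beta}\right).
\]
This constant does not depend on $n$, $\bm C_n$, or $\delta_n$.

\begin{theorem}\label{thm-main}
If $\rho\ge\alpha m$ and $\delta_n\ge2\rho\|\bm C_n-\bm C_\infty\|$, then
\begin{enumerate}
\item[{\rm(i)}] $0\le f^*-f_n^*\le c\,\varepsilon_n$,
\item[{\rm(ii)}] $\dist(\cS^{n,*},\cS^*_{c\varepsilon_n})\le c\,\varepsilon_n$,
\item[{\rm(iii)}] $\dist(\cS^{n,*}\one,\cS_0^*\one)\le m\sqrt{\alpha c\,\varepsilon_n}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The value of $\rho$ in \cite{LZS23} is at least $\alpha m$, and the sets $\cS^*_\eta$ grow with $\eta$. Thus Theorem \ref{thm-main} gives \eqref{eq-old1}, \eqref{eq-old3}, and \eqref{eq-fixed} with $c_1=c$, $\tilde c_2=m\sqrt{\alpha c}$, and any $\tilde c_1>0$. We assume neither that $\varepsilon_n$ is small nor that the optimal solutions are unique.
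\end{remark}

\begin{remark}
The proof uses two test points. Given $\bm S_n\in\cS^{n,*}$, we split it as $\bm Y+\bm Z$ and replace $\bm Z$ by a small multiple of $\bm S^*$. The result is feasible for LogSpecT, and the barrier term has not increased because no degree has decreased. This gives {\rm(i)} and {\rm(ii)}. Testing rLogSpecT at the midpoint of $\bm S_n$ and $\bm S^*$ gives {\rm(iii)}.
\end{remark}

With additional work, the suboptimal solution set and the square root can both be removed.

\begin{theorem}\label{thm-sharp}
There exists $c'>0$, depending only on $\bm C_\infty$ and $\alpha$, such that under the assumptions of Theorem \ref{thm-main},
\[
\dist(\cS^{n,*},\cS_0^*)\le c'\varepsilon_n
\quad\text{and hence}\quad
\dist(\cS^{n,*}\one,\cS_0^*\one)\le\sqrt m\,c'\varepsilon_n .
\]
\end{theorem}

\begin{remark}
Since $\cS_0^*\subseteq\cS^*_{2\varepsilon_n}$, the printed inequality \eqref{eq-old2} also becomes true if a constant is inserted on its right-hand side alone. The linear rates in Theorem \ref{thm-main}{\rm(i)--(ii)} and Theorem \ref{thm-sharp} are all attained in Example \ref{exm-path}; see Appendix \ref{app-example}.
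\end{remark}

\section{Conclusion}
We have derived the recovery guarantee of \cite{LZS23} from one splitting lemma and two test points, and have sharpened it to a linear bound for the optimal solution sets. As in the original theorem, the constants depend on $\bm C_\infty$ through a Hoffman-type quantity. Estimating that quantity for particular families of graphs and filters would make the dependence on the number of nodes explicit.

\newpage
\section*{\LARGE Appendix}
\begin{appendices}
Appendix \ref{app-main} is the complete proof of the main theorem. Appendices \ref{app-example} and \ref{app-sharp} treat the example and the supplementary linear rate.

\section{Proof of Lemma \ref{lem-split} \& Theorem \ref{thm-main}}\label{app-main}

\subsection{Proof of Lemma \ref{lem-split}}
Call a set of edges \emph{free} if no nonzero matrix of $\cS\cap\ker\cL$ is supported in it. The matrices $\bm Z\in\cS$ with $\|\bm Z\|_{1,1}=1$ that are supported in a free set form a finite union of closed simplices, and $\cL$ has no zero on this compact set. By homogeneity, there exists $\kappa>0$ such that $\|\bm Z\|_{1,1}\le\kappa\|\cL(\bm Z)\|_F$ whenever $\bm Z\in\cS$ has free support.

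Given $\bm S\in\cS$, choose $\bm Y$ to maximize $\|\bm Y\|_{1,1}$ over the nonempty compact set $\{\bm Y\in\cS\cap\ker\cL\mid\bm Y\le\bm S\}$, and put $\bm Z\coloneqq\bm S-\bm Y\in\cS$. If a nonzero matrix of $\cS\cap\ker\cL$ were supported in the support of $\bm Z$, a small positive multiple of it could be added to $\bm Y$, contrary to maximality. So $\bm Z$ has free support, and $\|\bm Z\|_{1,1}\le\kappa\|\cL(\bm Z)\|_F=\kappa\|\cL(\bm S)\|_F$. \qed

\subsection{Proof of Theorem \ref{thm-main}}
If $\bm S$ is optimal for either model, then $t\bm S$ is feasible for that model for $0<t\le1$. Hence
\begin{equation}\label{eq-mass}
\|\bm S\|_{1,1}-\alpha m=\frac{d}{dt}f(t\bm S)\Big|_{t=1}\le0,
\end{equation}
and so $\|\bm S\|_F\le\rho$. By \eqref{eq-comm}, $\bm S^*$ is feasible for rLogSpecT, which gives $f_n^*\le f^*$. Now take any $\bm S_n\in\cS^{n,*}$. Again by \eqref{eq-comm}, we have $\|\cA_\infty(\bm S_n)\|_F\le\varepsilon_n$.

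\medskip
\noindent\textbf{Conclusions (i) and (ii).}
Lemma \ref{lem-split} gives $\bm S_n=\bm Y+\bm Z$ with $\bm Y,\bm Z\in\cS$, $\cA_\infty(\bm Y)=\bm 0$, and $\|\bm Z\|_{1,1}\le\kappa\varepsilon_n$. The matrix
\[
\bm T\coloneqq\bm Y+\frac{\kappa\varepsilon_n}{\beta}\,\bm S^*
\]
is feasible for LogSpecT, and $\|\bm T-\bm S_n\|_{1,1}\le c\,\varepsilon_n$ by \eqref{eq-mass}. In passing from $\bm S_n$ to $\bm T$, each degree loses at most $\kappa\varepsilon_n$ and gains at least $\kappa\varepsilon_n$. Thus $\bm T\one\ge\bm S_n\one$, the barrier term does not increase, and
\[
f^*\le f(\bm T)\le f(\bm S_n)+\|\bm T-\bm S_n\|_{1,1}\le f_n^*+c\,\varepsilon_n\le f^*+c\,\varepsilon_n .
\]
This proves (i). It also shows that $\bm T\in\cS^*_{c\varepsilon_n}$, which proves (ii) because $\|\bm T-\bm S_n\|_F\le c\,\varepsilon_n$.

\medskip
\noindent\textbf{Conclusion (iii).}
Put $\bm x\coloneqq\bm S_n\one$ and $\bm y\coloneqq\bm S^*\one$. By \eqref{eq-mass}, $x_i,y_i\le\alpha m/2$. The midpoint $\bm M\coloneqq\frac12(\bm S_n+\bm S^*)$ is feasible for rLogSpecT, so $f(\bm M)\ge f_n^*$. Using (i) and $\log t\ge1-1/t$, we get
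\begin{align*}
c\,\varepsilon_n\ge f(\bm S^*)+f(\bm S_n)-2f(\bm M)
&=\alpha\sum_{i=1}^m\log\frac{(x_i+y_i)^2}{4x_iy_i}\\
&\ge\alpha\sum_{i=1}^m\frac{(x_i-y_i)^2}{(x_i+y_i)^2}
\ge\frac{\|\bm x-\bm y\|_2^2}{\alpha m^2}.
\end{align*}
This proves (iii). \qed

\section{Explanations on Example \ref{exm-path}}\label{app-example}
The eigenvalues of $\bm P$ are $0$ and $\pm\sqrt2$. If a polynomial $h$ interpolates $\sqrt{1+\lambda/2}$ at these points, then $\bm C_\infty=h(\bm P)^2$ is the covariance matrix of a stationary signal on the path. For $\bm S\in\cS$, direct multiplication gives
\[
\|\cA_n(\bm S)\|_F^2=\|\cA_\infty(\bm S)\|_F^2=S_{13}^2+\tfrac12(S_{12}-S_{23})^2 .
\]
In particular, $S_{13}=0$ on the feasible set of LogSpecT.

On three nodes the degrees determine the weights, so $f$ is strictly convex on $\cS$ wherever it is finite. Its unique minimizer over $\cS$ is the triangle $\bm W$ with all degrees equal to $1$, that is, with all weights equal to $\frac12$. The optimal solution $\bm S$ of rLogSpecT is also unique, so the symmetry between nodes $1$ and $3$ forces $S_{12}=S_{23}$. If $S_{13}<\delta_n$, the commutation constraint would be inactive, and convexity would give $\bm S=\bm W$. This is impossible because $\delta_n<\frac12$. Hence $S_{13}=\delta_n$, as claimed.

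The errors in the degrees and in the optimal value are of order $\varepsilon_n=\delta_n$ as well. Since $(1,-1,1)\,\bm X\one=2X_{13}$ for $\bm X\in\cS$, we have $\dist(\cS^{n,*}\one,\cS_0^*\one)\ge2\delta_n/\sqrt3$. Since $(1-2\delta_n)\bm S^*+2\delta_n\bm W$ is feasible for rLogSpecT, convexity gives $f^*-f_n^*\ge2\delta_n(f^*-f(\bm W))$, where $f^*>f(\bm W)$.

\section{Proof of Theorem \ref{thm-sharp}}\label{app-sharp}
We write $a\lesssim b$ if $a\le Kb$ for a constant $K$ depending only on $\bm C_\infty$ and $\alpha$. Fix $\bm S_n\in\cS^{n,*}$, let $\bar{\bm S}$ be a point of $\cS_0^*$ nearest to it, and put
\[
\bm D\coloneqq\bm S_n-\bar{\bm S},\qquad\bm x\coloneqq\bm S_n\one,\qquad\bm y\coloneqq\bar{\bm S}\one,\qquad u\coloneqq\|\bm x-\bm y\|_2 .
\]
Appendix \ref{app-main} shows that $\|\cA_\infty(\bm D)\|_F\le\varepsilon_n$. We must prove that $\|\bm D\|_F\lesssim\varepsilon_n$.

Write $\bm D=\bm\Sigma\circ|\bm D|$, where $\bm\Sigma$ is a symmetric matrix with entries $\pm1$. Given a linear map $\cL$, apply Lemma \ref{lem-split} to $|\bm D|\in\cS$ and the map $\bm X\mapsto\cL(\bm\Sigma\circ\bm X)$, and then restore the signs. As there are finitely many choices of $\bm\Sigma$, we obtain
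\begin{equation}\label{eq-signed}
\bm D=\bm Y+\bm Z,\qquad\cL(\bm Y)=\bm 0,\qquad\|\bm Z\|_F\le\kappa_{\cL}\|\cL(\bm D)\|_F,
\end{equation}
where $\kappa_\cL$ depends only on $\cL$. The matrices $\bm Y$ and $\bm Z$ are symmetric, and each of their entries lies between $0$ and the corresponding entry of $\bm D$. In particular, $\bar{\bm S}+\bm Y$ and $\bar{\bm S}+\bm Z$ belong to $\cS$, and $\|\bm Y\|_F\le\|\bm D\|_F$.

First use \eqref{eq-signed} with $\cL(\bm X)=[\cA_\infty(\bm X),\ \bm X\one]$. Then $\bar{\bm S}+\bm Y$ is feasible for LogSpecT and has the same degrees as $\bar{\bm S}$, so it is optimal. The choice of $\bar{\bm S}$ gives $\|\bm D\|_F\le\|\bm Z\|_F$, and therefore
\begin{equation}\label{eq-D}
\|\bm D\|_F\lesssim\varepsilon_n+u .
\end{equation}

It remains to bound $u$. From now on, let $\bm Y$ and $\bm Z$ be given by \eqref{eq-signed} with $\cL=\cA_\infty$. Then $\bar{\bm S}+\bm Y$ is feasible for LogSpecT and $\|\bm Z\|_F\lesssim\varepsilon_n$. Put
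\[
\theta\coloneqq\frac{4\|\bm D\|_F}{\alpha m},\qquad
\bm Q\coloneqq\bar{\bm S}+\frac{\bm Z}{1+\theta}=\frac{\bm S_n-\bm Y+\theta\bar{\bm S}}{1+\theta}\in\cS .
\]
By \eqref{eq-mass} and symmetry, the entries of $\bar{\bm S}$ sum to at most $\alpha m$ and none exceeds $\alpha m/2$. Hence $\|\bar{\bm S}\|_F\le\alpha m/\sqrt2\le\frac34\alpha m$. By \eqref{eq-comm}, every $\bm X\in\ker\cA_\infty$ satisfies $\|\cA_n(\bm X)\|_F\le\delta_n\|\bm X\|_F/(\alpha m)$. Applying this to $\bm Y$ and $\bar{\bm S}$ yields
\[
\|\cA_n(\bm Q)\|_F\le\frac{1+\theta/4+3\theta/4}{1+\theta}\,\delta_n=\delta_n,
\]
so $\bm Q$ is feasible for rLogSpecT.

By optimality, the directional derivatives of $f$ from $\bar{\bm S}$ towards $\bar{\bm S}+\bm Y$ and from $\bm S_n$ towards $\bm Q$ are nonnegative. That is,
\[
\langle\nabla\phi(\bm y),\bm Y\one\rangle\ge0,\qquad
\big\langle\nabla\phi(\bm x),\bm Y\one+\tfrac{\theta}{1+\theta}\bm Z\one\big\rangle\le0 .
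\]
Subtracting and using $\bm x-\bm y=\bm Y\one+\bm Z\one$, we find
\[
\langle\nabla\phi(\bm x)-\nabla\phi(\bm y),\bm x-\bm y\rangle
\le\big\langle\nabla\phi(\bm x)-\nabla\phi(\bm y)-\tfrac{\theta}{1+\theta}\nabla\phi(\bm x),\bm Z\one\big\rangle .
\]
Both $\bm x$ and $\bm y$ lie in the fixed compact convex set $\{\phi\le f^*\}\subset(0,\infty)^m$. On this set $\phi$ is strongly convex, and $\nabla\phi$ is bounded and Lipschitz continuous. Together with \eqref{eq-D}, this gives
\[
u^2\lesssim(u+\theta)\,\varepsilon_n\lesssim(u+\varepsilon_n)\,\varepsilon_n .
\]
Hence $u\lesssim\varepsilon_n$, and \eqref{eq-D} gives $\|\bm D\|_F\lesssim\varepsilon_n$. The bound on the degree vectors follows from $\|\bm D\one\|_2\le\sqrt m\,\|\bm D\|_F$. \qed

\end{appendices}
\end{document}
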